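\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ind}{\perp\mkern-9.5mu\perp}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Mendelian Randomization from Cases Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mendelian randomization (MR) learns about the effect of an exposure by comparing outcomes across genotypes. Even MR GENIUS, whose estimating equation for a risk ratio is a sum over cases, needs controls or external data to describe the source population. We ask whether the cases alone can be enough, and show that they can. Suppose that risk is multiplicative in the exposure $A$, the genotype and the unmeasured confounders, and that the per-allele effect of one variant on $A$ differs between individuals. Give each case the weight $e^{-bA}$. We prove that the causal log risk ratio is the unique $b$ that minimizes the excess homozygosity of the weighted cases. This requires no controls, prevalence, allele frequency or parametric distribution. The variant may have any direct effect on the outcome, and its effect on the exposure may depend on the confounders. Heterogeneity of the allele effect is also necessary for identification. The sample minimizer is asymptotically normal and semiparametric efficient. When the allele effect is independent of the other unobservables, we allow arbitrary dominance and find the identified set exactly, and we show that a continuous genetic score identifies the entire dose--response curve. Further results cover linkage disequilibrium, binary exposures, and effects on mortality estimated from a cross-section of survivors.

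\medskip\noindent
\emph{Keywords:} case-only design, confounding, exclusion restriction, exponential tilting, instrumental variable, random coefficients.
\end{abstract}

\section{Introduction}

Mendelian randomization (MR) uses a genetic variant $G$ as an instrumental variable (IV) for the effect of an exposure $A$ on an outcome $Y$, when the two share unmeasured causes $U$. The variant is a valid IV if
\begin{description}
\item[(a)] it predicts the exposure;
\item[(b)] it is independent of $U$;
\item[(c)] it acts on the outcome only through the exposure.
\end{description}
Pleiotropy makes (c) doubtful. Building on \citet{lewbel}, \citet{genius} showed that (c) can be dropped when the variance of the exposure changes with genotype. Their MR GENIUS estimator of a causal log risk ratio $\beta$ solves the sample version of
\begin{equation}\label{eq:genius}
E\big[\{G-E(G)\}\{A-E(A\mid G)\}\,Ye^{-\beta A}\big]=0 .
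\end{equation}
Only cases contribute to the outer expectation. However, $E(G)$ and $E(A\mid G)$ refer to the source population. The authors propose to take them from external data, from controls if the outcome is rare, or from a case-control sample with known sampling fractions. We ask whether anything beyond the cases is needed.

It appears that something must be. The outcome is constant among cases. The factor $e^{\beta A}$ leaves every odds ratio between $A$ and $G$ unchanged. The genotype counts are uninformative, since both the allele frequency and the direct effect are unknown. Nevertheless, under the latent heterogeneity model that \citet{genius} use to motivate their method, and with a multiplicative risk, we show that
\begin{equation}\label{eq:est}
\widehat\beta=\argmin_b\ \frac{n_0(b)\,n_2(b)}{n_1(b)^2},
\qquad n_g(b)=\sum_{\text{cases with }G_i=g}e^{-bA_i},
\end{equation}
is consistent for $\beta$. Here $G\in\{0,1,2\}$ is an allele count, and the ratio is a standard measure of excess homozygosity.

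Three lines of earlier work are related. The first develops identification by heteroscedasticity for invalid IVs. \citet{sun} give multiply robust estimators, \citet{liu} use heteroscedasticity of the outcome, and \citet{ye} treat many weak invalid IVs and give identifying formulas for log-linear models. All of these methods need a sample in which the outcome varies.

The second concerns outcome-dependent sampling. MR for case-control studies \citep{bowden} relies on controls or on population information, and MR for left-truncated cohorts \citep{vansteelandt} relies on follow-up. The classical case-only design \citep{piegorsch,ttr} estimates a gene--environment interaction but no main effect. Departures from Hardy--Weinberg proportions among cases have been used to detect association with a marker \citep{nielsen}, and allele sharing among biobank participants has been used to detect genetic effects on participation \citep{benonisdottir}.

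The third line, which is closest in mechanism, recovers a selection rule from the selected units. \citet{stanley} adjust for publication bias by regressing published estimates on their sampling variances. \citet{andrews} identify publication probabilities nonparametrically from continuous variation in the standard errors of estimates that are known to be normally distributed. The idea that selection moves a dispersed distribution further than a concentrated one comes from this literature. In our problem no component has a known distribution or variance, selection also depends on unmeasured confounders, and there are only three groups. To our knowledge, identification of the causal effect of an exposure from one measurement on each of a series of unrelated cases has not been established before, even with a valid IV.

Section \ref{s:not} states the model. Section \ref{s:id} gives the main results, first under additive gene action and then under arbitrary dominance. Section \ref{s:gen} treats linkage disequilibrium, continuous scores with an unrestricted dose--response curve, binary exposures, survivors and efficiency. Section \ref{s:num} contains an exact numerical example, and Section \ref{s:dis} discusses limitations.

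\section{Notation and definitions}\label{s:not}

Let $Y$ be a disease indicator or a count of events, with $0<E(Y)<\infty$. We observe $n$ independent copies of $(A,G)$ from the \emph{case law}
\[
E[Y\,1\{(A,G)\in\cdot\,\}]/E(Y).
\]
For binary $Y$ this is the law of $(A,G)$ given $Y=1$. Under the case law, $P_g$ is the distribution of $A$ given $G=g$, $E_g$ is its expectation, and $\pi_g$ is the probability that $G=g$. Unless stated otherwise, $G\in\{0,1,2\}$ and every $\pi_g$ is positive. Sample averages are written $\Pn$.

The variable $U$ collects the unmeasured determinants of exposure and outcome, including those that affect only one of them. The source population satisfies the following conditions.

\begin{description}
\item[Assumption 1.] IV independence: $G\ind U$.
\item[Assumption 2.] Multiplicative outcome model: if the exposure is set to $a$, the mean of $Y$ given $(G,U)$ is $\exp\{\beta a+\gamma(G)\}r(U)$, and accordingly
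\begin{equation}\label{eq:out}
E(Y\mid A,G,U)=\exp\{\beta A+\gamma(G)\}\,r(U).
\end{equation}
The functions $\gamma$ and $r>0$ are unknown.
\item[Assumption 3.] Latent heterogeneity: for an unknown function $\delta$ and unknown functions $V,\Theta$ of $U$,
\begin{equation}\label{eq:exp}
A=\delta(G)+V+\Theta G,
\end{equation}
and $E\{r(U)e^{t_1V+t_2\Theta}\}<\infty$ for all real $t_1,t_2$.
\end{description}
We consider two versions of Assumption 3.
\begin{description}
\item[(3a)] Additive gene action: $\delta=0$. The joint law of $(V,\Theta,r(U))$ is otherwise unrestricted.
\item[(3b)] Independent allele effect: $\Theta\ind(V,r(U))$. The function $\delta$ is unrestricted.
\end{description}

The function $\gamma$ is the direct effect of the variant, and confounding arises from dependence between $r(U)$ and $(V,\Theta)$. Model \eqref{eq:out} is the version of MR GENIUS with no multiplicative $G$--$U$ interaction \citep[Section 4.7]{genius}. The random slope model in Section 3.1 of that paper is a special case of (3a). Unlike their orthogonality conditions, (3a) lets the allele effect $\Theta$ be correlated with the confounding term $r(U)$. In exchange it excludes dominance, which (3b) permits.

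For a law $P$ on $\R$, let $P^{(s)}(da)\propto e^{sa}P(da)$ be its exponential tilt. Define the risk-weighted expectation $E_Q(\cdot)=E\{r(U)\,\cdot\,\}/E\{r(U)\}$, and let $Q_g$ be the law of $A_g=\delta(g)+V+\Theta g$ under $Q$. Since $r>0$, $\var_Q(\Theta)>0$ if and only if $\var(\Theta)>0$. Assumptions 1--3 give
\[
E\{Yf(A)\mid G=g\}=e^{\gamma(g)}E\{r(U)\}\,E_Q\{f(A_g)e^{\beta A_g}\}
\]
for bounded $f$, and therefore
\begin{equation}\label{eq:tilt}
P_g=Q_g^{(\beta)} .
\end{equation}
Neither $\gamma$ nor the population genotype frequencies appear in \eqref{eq:tilt}.

A number $b$ is \emph{compatible} if some population that satisfies the assumptions in force, with effect $b$, has the given case law. The effect is identified if $\beta$ is the only compatible value.

\section{Identification and estimation from cases alone}\label{s:id}

Put $(c_0,c_1,c_2)=(1,-2,1)$ and define the observable functions
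\[
L_g(b)=\log E_g(e^{-bA}),\qquad \Lambda(b)=\sum_{g=0}^2c_gL_g(b).
\]

\begin{lemma}\label{l:main}
Let Assumptions 1, 2 and 3a hold. If $\var(\Theta)>0$, then
\[
\Lambda(b)>\Lambda(\beta)\quad\text{for every }b\ne\beta,
\]
the effect is identified, and $\Lambda''(\beta)=2\var_Q(\Theta)>0$. If $\var(\Theta)=0$, then $\Lambda$ is constant and every real number is compatible.
\end{lemma}

The proof is in Appendix \ref{a:main}. Its key step is that $A_1$ is the midpoint of $A_0$ and $A_2$ for each individual. The Cauchy--Schwarz inequality then shows that any tilt left over after weighting must increase homozygosity. The condition $\var(\Theta)>0$ can be checked from the cases, because it holds exactly when $\Lambda$ is not constant. The population need not be in Hardy--Weinberg equilibrium.

To see the link with MR GENIUS, suppose that $(V,\Theta)$ is normal under $Q$. Then $\Lambda$ is quadratic and
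\[
\beta=\frac{E_0(A)-2E_1(A)+E_2(A)}{\var_0(A)-2\var_1(A)+\var_2(A)} .
\]
A causal effect makes an additive variant look nonadditive among cases, by an amount proportional to the curvature of the exposure variance in $g$.

For estimation, let
\[
w_g(a;b)=e^{-ba-L_g(b)},\qquad \mu_g(b)=E_g\{w_g(A;b)A\},\qquad
\Psi(b)=\frac{c_G}{\pi_G}\,w_G(A;b)\{A-\mu_G(b)\},
\]
and use hats for sample versions. The logarithm of the criterion in \eqref{eq:est} differs from $\widehat\Lambda(b)$ by a term free of $b$. We take the minimum over a compact interval $B$ that has $\beta$ in its interior. Expectations involving $\Psi$ are under the case law.

\begin{lemma}\label{l:clt}
Let Assumptions 1, 2 and 3a hold with $\var(\Theta)>0$. Then
\[
\sqrt n(\widehat\beta-\beta)=\frac{\sqrt n\,\Pn\Psi(\beta)}{2\var_Q(\Theta)}+o_p(1)
\ \xrightarrow{d}\ N\!\left(0,\frac{E\{\Psi(\beta)^2\}}{4\var_Q(\Theta)^2}\right).
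\]
\end{lemma}

Appendix \ref{b:one} gives the proof, a variance estimator, and a confidence set that remains valid when $\var(\Theta)=0$.

\subsection{Identification under dominance}

If the dominance contrast $d=\sum_gc_g\delta(g)$ is known, the proof of Lemma \ref{l:main} shows that $\beta$ minimizes $\Lambda(b)+db$. Varying $d$ gives a sensitivity analysis. Under (3b), $d$ need not be known. Define
\[
D_g(t)=\{L_g''(t)-L_0''(t)\}/g^2\quad(g=1,2),\qquad \kappa(t)=\frac{d^2}{dt^2}\log E(e^{t\Theta}).
\]
The functions $D_1$ and $D_2$ are observable.

\begin{lemma}\label{l:dom}
Let Assumptions 1, 2 and 3b hold.
\begin{enumerate}
\item[(i)] A value $b$ is compatible if and only if
\begin{equation}\label{eq:D}
D_2(t)=D_1(2t-b)\quad\text{for all }t,
\end{equation}
and this holds if and only if $\kappa(t+b-\beta)=\kappa(t)$ for all $t$.
\item[(ii)] Suppose $\var(\Theta)>0$. Identification fails if and only if the law of $\Theta$ has the form $\exp\{-(\theta-\theta_0)^2/(2\sigma^2)\}\,\nu(d\theta)$, where the measure $\nu$ is invariant under some nonzero translation. In particular, $\beta$ is identified if $\Theta$ is bounded below or above.
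\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{a:dom}. Selection of cases tilts the allele effect by $\beta$ in heterozygotes and by $2\beta$ in carriers of two copies. Dominance shifts these distributions, but it cannot change their shapes. Thus a heterogeneous allele effect that is monotone, $\Theta\ge0$, identifies $\beta$ under any amount of dominance.

For any compact interval $T$ of positive length, \eqref{eq:D} suggests the estimator
\begin{equation}\label{eq:est2}
\widetilde\beta=\argmin_{b\in B}\int_T\{\widehat D_2(t)-\widehat D_1(2t-b)\}^2\,dt .
\end{equation}
Appendix \ref{b:two} shows that it is $\sqrt n$-consistent and asymptotically normal whenever $\beta$ is identified.

\subsection{Limits of identification}

The third genotype cannot be dispensed with, and for a single variant (3a) and (3b) cannot both be dropped.

\begin{lemma}\label{l:lim}
(i) If $G\in\{0,1\}$, every real number is compatible under Assumptions 1--3, whether or not (3a) and (3b) are imposed. (ii) If $G\in\{0,1,2\}$ and neither (3a) nor (3b) is imposed, there is a population with bounded exposure and $\var(\Theta)>0$ in which $\beta$ is not identified.
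\end{lemma}

The proof is in Appendix \ref{a:lim}.

\section{Generalizations}\label{s:gen}

\subsection{Covariates, multiple IVs and linkage disequilibrium}

Our identification results apply within levels of measured covariates such as ancestry, and every unknown function and distribution may depend on those covariates.

A separate concern is that a genotyped marker usually only tags the causal variants. An untyped pleiotropic variant is then a confounder that is associated with $G$. Its conditional variance generally depends on $G$, which violates Assumption 2* of \citet{genius}. Under random mating, the minimum of $\Lambda$ stays at $\beta$.

\begin{description}
\item[Assumption 4.] The haplotypes $H_1,H_2$ are independent copies of a variable $H$ with finitely many values, and $(H_1,H_2)\ind U$. The marker is $G=x(H_1)+x(H_2)$ with $x\in\{0,1\}$. The exposure is
\[
A=V+\theta(H_1,U)+\theta(H_2,U),
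\]
with $V$ and $\theta$ bounded. Assumption 2 holds given $(H_1,H_2,U)$, with $\gamma(H_1)+\gamma(H_2)$ in place of $\gamma(G)$.
\end{description}

This allows any number of pleiotropic variants in any pattern of linkage disequilibrium. For $j=0,1$ put
\[
m_j(s,u)=\frac{E\{e^{\gamma(H)+s\theta(H,u)}\mid x(H)=j\}}{E\{e^{\gamma(H)}\mid x(H)=j\}},
\qquad \ell(s,u)=\log\frac{m_1(s,u)}{m_0(s,u)} .
\]

\begin{lemma}\label{l:ld}
Under Assumption 4, $\Lambda(b)\ge\Lambda(\beta)$ for all $b$, with equality if and only if $\ell(\beta-b,U)$ is almost surely constant. Moreover $\Lambda''(\beta)=2\var_Q\{\partial_s\ell(0,U)\}$.
\end{lemma}

The proof is in Appendix \ref{a:ld}. Suppose, for example, that the marker tags one causal allele with nonconstant effect $\Theta$. Then $m_j=1-f_j+f_je^{s\Theta}$, where $f_j$ is the $e^\gamma$-weighted frequency of that allele on haplotypes with marker allele $j$. If $f_0\ne f_1$ and $s\ne0$, then $\ell$ is strictly monotone in $\Theta$, so the minimizer is unique.

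The lemma applies to every marker at once. Hence $\beta$ minimizes any sum of marker-specific criteria with nonnegative weights. Their curvatures at $\beta$ are all nonnegative, so the signals cannot cancel and the alleles need not be oriented.

\subsection{Continuous scores and unrestricted dose--response}

With a continuous genetic score, neither (3a) nor (3b) is needed.

\begin{lemma}\label{l:score}
Let Assumptions 1--3 hold, let $G$ have a continuous distribution, and let $(V,\Theta)$ be bounded. If $\var(\Theta)>0$, then $\beta$ is identified.
\end{lemma}

Alternatively, one may keep (3b) and remove the log-linear form of the causal effect.

\begin{description}
\item[Assumption 5.] Assumptions 1, 2 and 3b hold with $\beta a$ replaced by an unknown function $\beta(a)$. The support of $G$ is an interval of positive length that contains $0$. The variables $V$ and $\Theta$ are bounded, and $\beta(\cdot)$ and $\delta(\cdot)$ are infinitely differentiable on $\R$.
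\end{description}

By absorbing constants into $V$ and $\Theta$, we normalize so that $\delta(0)=\delta'(0)=0$.

\begin{lemma}\label{l:np}
Let Assumption 5 hold. Suppose that $E(\Theta)\ne0$, that $\var(\Theta)>0$, and that the support of $V$ is an interval of positive length. Then the case law determines $\beta(a)-\beta(a')$ for all $a,a'$ in the support of $A$.
\end{lemma}

The two lemmas are proved in Appendices \ref{a:score} and \ref{a:np}. Lemma \ref{l:np} identifies every causal risk ratio, although the distributions of $V$ and $\Theta$ are both unknown. The condition $E(\Theta)\ne0$ is IV relevance at $g=0$. Heterogeneity is again necessary: if $\Theta$ is constant, then $e^{sA}$ is a function of $G$ times a function of $U$, and it can be absorbed into $\gamma$ and $r$. Independence cannot simply be omitted either. If $V=\Theta\in[1,2]$, $G\in[0,1]$ and $\delta=0$, then $A^s=(1+G)^s\Theta^s$ can be absorbed in the same way.

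\subsection{Binary exposure}

For a binary exposure we place the additive model on the probability scale. Let $o_g=P_g(A=1)/P_g(A=0)$ be the exposure odds among cases of genotype $g$.

\begin{lemma}\label{l:bin}
Let Assumptions 1 and 2 hold, and let $\Pr(A=1\mid G,U)=V+\Theta G\in(0,1)$ for functions $V,\Theta$ of $U$. If $o_0\ne o_2$, then
\[
e^\beta=\frac{o_0o_1+o_1o_2-2o_0o_2}{o_0-2o_1+o_2}.
\]
\end{lemma}

The proof is in Appendix \ref{a:bin}. The causal risk ratio is thus a smooth function of one $2\times3$ table of cases. Here $\Theta$ may be constant.

\subsection{Survivors under an additive hazards model}

Let the exposure be fixed over time, and let the hazard of death at age $y$ given $(A,G,U)$ be
\[
\beta_a(y)A+\beta_g(y,G)+\beta_u(y,U).
\]
This includes the structural model of \citet[Section 4.6]{genius}. They estimate $B_a(y)=\int_0^y\beta_a(t)\,dt$ recursively from a cohort followed from time zero, extending \citet{martinussen}.

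The indicator of survival to age $y$ satisfies Assumption 2 with $\beta=-B_a(y)$. Let $\Lambda_y$ be the function $\Lambda$ computed from people alive at age $y$. Under Assumptions 1 and 3a with $\var(\Theta)>0$, Lemma \ref{l:main} gives
\[
B_a(y)=-\argmin_b\Lambda_y(b).
\]
A cross-sectional survey of age, genotype and exposure therefore identifies the cumulative effect on mortality, although it records no deaths. Each age is treated separately, so birth cohorts may differ in their distributions of $G$ and $U$.

\subsection{Efficient estimation}

Estimator \eqref{eq:est} uses a single contrast, whereas (3a) constrains entire distributions. We now show that nothing is lost to first order. More generally, let $G$ take values in a set $\mathcal G\subset\R^p$ of $N\ge3$ points, and let $A=V+\Theta^\top G$. Put $\mu_{kg}(b)=E_g\{w_g(A;b)A^k\}$. By \eqref{eq:tilt}, $\mu_{kg}(\beta)=E_Q(A_g^k)$ is a polynomial of degree at most $k$ in $g$, as in any random coefficient regression \citep{beran}.

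Let $\mathcal C_k$ be the space of functions $\lambda$ on $\mathcal G$ such that $\sum_g\lambda(g)q(g)=0$ for every polynomial $q$ of degree at most $k$. Form vectors $M(b)$ and $\mathbf\Psi$ with components
\[
\sum_g\lambda(g)\mu_{kg}(b)
\qquad\text{and}\qquad
\frac{\lambda(G)}{\pi_G}\,w_G(A;\beta)\{A^k-\mu_{kG}(\beta)\},
\]
where $1\le k\le N-2$ and $\lambda$ runs through a basis of $\mathcal C_k$. Under the case law, put $J=E(\mathbf\Psi A)$ and $\Sigma=E(\mathbf\Psi\mathbf\Psi^\top)$.

\begin{lemma}\label{l:eff}
Let Assumptions 1, 2 and 3a hold in this form. Suppose that under $Q$ the vector $(V,\Theta)$ has a density that is positive and continuous on a bounded connected open set and zero elsewhere.
\begin{enumerate}
\item[(i)] The components of $\mathbf\Psi$ form a basis of the orthogonal complement of the nuisance tangent space. The efficient information for $\beta$ is $I=J^\top\Sigma^{-1}J$.
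\item[(ii)] If $I>0$ and $\bar\beta$ is $\sqrt n$-consistent, then $\bar\beta+\widehat I^{-1}\widehat J^\top\widehat\Sigma^{-1}\widehat M(\bar\beta)$ is efficient, where all sample quantities are evaluated at $\bar\beta$.
\item[(iii)] If $\mathcal G=\{0,1,2\}$, the estimator \eqref{eq:est} is efficient.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{a:eff}. A preliminary estimator $\bar\beta$ is given by \eqref{eq:est}, applied to any three equally spaced collinear points of $\mathcal G$ along which the genetic effect is heterogeneous.

\section{Numerical illustration}\label{s:num}

Consider a population of three equally common types, with
\[
(V,\Theta,r)=(0,0,1),\quad(1,0,2),\quad(0,1,1).
\]
Let $\delta=0$, let the causal risk ratio be $e^\beta=2$, and let $\gamma$ be any function that keeps the risks below one. The exposure is confounded: among people with $G=0$, a full cohort would show a risk ratio of $4$. Whatever the direct effect and the genotype frequencies, the distributions $P_g$ are as follows.
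\begin{center}
\begin{tabular}{cccc}
\hline
 & $A=0$ & $A=1$ & $A=2$\\
\hline
$G=0$ & $1/3$ & $2/3$ & $0$\\
$G=1$ & $1/7$ & $6/7$ & $0$\\
$G=2$ & $1/9$ & $4/9$ & $4/9$\\
\hline
\end{tabular}
\end{center}
With $z=e^{-b}$,
\[
e^{\Lambda(b)}=\frac{49\,(1+2z)^3}{27\,(1+6z)^2},\qquad
\frac{d\Lambda}{dz}=\frac{12z-6}{(1+2z)(1+6z)} .
\]
The minimum is at $z=1/2$, which recovers the risk ratio $2$.

Lemma \ref{l:clt} also indicates the sample sizes required. At $\beta=0$, with genotype frequencies $(1/4,1/2,1/4)$ and exposure variance close to one in each genotype, the standard error is about $2/\{\var_Q(\Theta)\sqrt n\}$. A standard error of $0.1$ needs $40{,}000$ cases if $\var_Q(\Theta)=0.1$, and four million if $\var_Q(\Theta)=0.01$. A single variant is therefore useful only when its effect is strongly heterogeneous or the sample is very large.

\section{Discussion}\label{s:dis}

The population quantities in \eqref{eq:genius} can be replaced by structure that is already present in the motivation for MR GENIUS. When the per-allele effect varies between individuals, the three genotypes show how far the exposure distribution has been tilted by the selection of cases. This gives a causal estimate from a disease registry or a survey of survivors. When controls are available, it gives a check on a conventional analysis that does not depend on how they were recruited.

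The approach has several limitations. The multiplicative outcome model and the scale on which alleles add are substantive assumptions. If a small dominance contrast $d$ is ignored, the local minimizer of $\Lambda$ moves by about $d/\{2\var_Q(\Theta)\}$, which is large when heterogeneity is weak. Estimator \eqref{eq:est2} removes this bias under (3b), but it draws its information from non-normality of $\Theta$. Ascertainment of cases that depends multiplicatively on $G$ and $U$ is absorbed into $\gamma$ and $r$, whereas log-linear ascertainment on $A$ cannot be separated from the causal effect. Lemmas \ref{l:score} and \ref{l:np} establish identification only, and we have not derived rates of estimation for them. Finite-sample performance, and the behavior of the summed criterion with many weak markers, remain to be studied.

\appendix
\section{Proofs of Lemmas}

Throughout, $s=\beta-b$. We use the following criterion.

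\begin{quote}
(C) A value $b$ is compatible if and only if there are a function $\widetilde\delta$ and a law $\widetilde Q$ for $(V,\Theta)$, with all exponential moments finite, such that $\widetilde\delta(g)+V+\Theta g$ has law $Q_g^{(s)}$ under $\widetilde Q$ for almost every $g$. Under (3a) we require $\widetilde\delta=0$, and under (3b) we require $V\ind\Theta$ under $\widetilde Q$.
\end{quote}

Necessity follows by applying \eqref{eq:tilt} to the second population, since $P_g^{(-b)}=Q_g^{(s)}$. For sufficiency, let $U=(V,\Theta)$ have law $\widetilde Q$, and let $G$ be independent of $U$ with its distribution under the case law. Take $r\equiv\varepsilon>0$ and $\gamma(g)=-\log\int e^{ba}Q_g^{(s)}(da)$, and let $Y$ be Poisson with the mean \eqref{eq:out} for effect $b$. Then $E(Y\mid G)=\varepsilon$, and this population has the required case law. If $A$ is bounded and $\varepsilon$ is small, $Y$ may be taken to be binary.

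\subsection{Proof of Lemma \ref{l:main}}\label{a:main}

\begin{proof}
By \eqref{eq:tilt},
\begin{equation}\label{eq:L}
L_g(b)=\log E_Q(e^{sA_g})-\log E_Q(e^{\beta A_g}),
\end{equation}
so
\[
\Lambda(b)-\Lambda(\beta)=\log\frac{E_Q(e^{sV})\,E_Q(e^{sV+2s\Theta})}{\{E_Q(e^{sV+s\Theta})\}^2}.
\]
The Cauchy--Schwarz inequality for $e^{sV/2}$ and $e^{sV/2+s\Theta}$ shows that this is nonnegative, and that it vanishes if and only if $s\Theta$ is almost surely constant. For general $\delta$, the same expression equals $\Lambda(b)+db-\Lambda(\beta)-d\beta$.

Suppose $\var(\Theta)>0$. Then $\beta$ is the unique minimizer. The inequality applies to every population with the same case law, so every compatible value minimizes $\Lambda$ and hence equals $\beta$. Differentiating \eqref{eq:L} twice gives
\[
\Lambda''(\beta)=\sum_gc_g\var_Q(V+\Theta g)=2\var_Q(\Theta).
\]

Suppose instead that $\Theta$ is constant. Then $\Lambda$ is constant, and (C) holds for every $b$ on tilting the law of $V$ by $s$.
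\end{proof}

\subsection{Proof of Lemma \ref{l:dom}}\label{a:dom}

\begin{proof}
(i) Under $Q$, $\Theta$ is independent of $V$ and has its population law. Let $K$ and $K_V$ be the cumulant generating functions of $\Theta$ and $V$ under $Q$, so that $\kappa=K''$. By \eqref{eq:L},
\[
L_g''(t)=K_V''(\beta-t)+g^2\kappa\{g(\beta-t)\}.
\]
Hence $D_1(t)=\kappa(\beta-t)$ and $D_2(t)=\kappa(2\beta-2t)=D_1(2t-\beta)$. The same calculation in a second population shows that every compatible $b$ satisfies \eqref{eq:D}. Since $D_1(2t-b)=\kappa(2\beta-2t-s)$, equation \eqref{eq:D} is equivalent to $\kappa(\cdot+s)=\kappa$.

Conversely, suppose $\kappa(\cdot+s)=\kappa$. Integrating twice gives
\begin{equation}\label{eq:shift}
K(t+s)-K(s)=K(t)+ht,\qquad h=K'(s)-K'(0).
\end{equation}
Thus tilting the law of $\Theta$ by $s$ translates it by $h$, and tilting it by $2s$ translates it by $2h$. It follows that $Q_g^{(s)}$ is the law of $\delta(g)+g^2h+V'+\Theta g$ for $g=0,1,2$, where $V'$ is independent of $\Theta$ and has the $Q$-law of $V$ tilted by $s$. By (C), $b$ is compatible.

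(ii) Let $F_\Theta$ be the law of $\Theta$. If identification fails, \eqref{eq:shift} holds for some $s\ne0$. Since $K$ is strictly convex, $\sigma^2=h/s$ is positive. Put $\theta_0=K(s)/s-h/2$ and
\[
\nu(d\theta)=\exp\{(\theta-\theta_0)^2/(2\sigma^2)\}F_\Theta(d\theta).
\]
The translate of $F_\Theta$ by $h$ is $e^{s\theta-K(s)}F_\Theta(d\theta)$. The translate of $\nu$ by $h$ therefore has density
\[
\exp\{-s(\theta-\theta_0)+sh/2+s\theta-K(s)\}=1
\]
with respect to $\nu$, so $\nu$ is invariant.

Conversely, let $F_\Theta$ have the stated form, with $\nu$ invariant under translation by $h\ne0$. Completing the square shows that tilting by $s=h/\sigma^2$ translates $F_\Theta$ by $h$. Then $\kappa(\cdot+s)=\kappa$, and identification fails by (i). Finally, the support of such a law is invariant under translation by $h$, so it is unbounded in both directions.
\end{proof}

Laws of this exceptional form are familiar, on the logarithmic scale, from the indeterminacy of the lognormal moment problem \citep{heyde}.

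\subsection{Proof of Lemma \ref{l:lim}}\label{a:lim}

\begin{proof}
(i) For binary $G$, the function $\delta$ can be absorbed into $V$ and $\Theta$. Fix $b$. If (3b) is not imposed, take independent $X_0\sim Q_0^{(s)}$ and $X_1\sim Q_1^{(s)}$, and let $\widetilde Q$ be the law of $(X_0,X_1-X_0)$. If (3b) is imposed, tilt the laws of $V$ and $\Theta$ separately by $s$. In each case (C) holds with $\widetilde\delta=0$.

(ii) Let $Z_0,Z_1,Z_2$ be binary variables with constant sum $k$, and put
\[
(A_0,A_1,A_2)=(Z_0,-Z_1/2,Z_2).
\]
Then \eqref{eq:exp} holds with $V=Z_0$, $\Theta=(Z_2-Z_0)/2$, $\delta(0)=\delta(2)=0$ and $\delta(1)=-k/2$. For the true population take $r$ constant, $k=1$, and success probabilities $1/3$. Then $\var(\Theta)>0$.

Write $z=e^{s/2}$. Tilting each $Q_g$ by $s$ changes the success probabilities to
\[
\frac{z^2}{2+z^2},\qquad\frac1{2z+1},\qquad\frac{z^2}{2+z^2}.
\]
These sum to $2$ when $z^2-8z-2=0$, that is, at $z=4+3\sqrt2$. The three failure probabilities then sum to one, so the variables can be coupled with exactly one failure. This is a model of the same form with $k=2$. By (C), $\beta-2\log(4+3\sqrt2)$ is compatible.
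\end{proof}

\subsection{Proof of Lemma \ref{l:ld}}\label{a:ld}

\begin{proof}
Given their marker alleles, the two haplotypes are independent of each other and of $U$. The model is symmetric in $H_1$ and $H_2$. Hence, up to factors that do not depend on $b$,
\[
E_g(e^{-bA})\propto E\{e^{sA+\gamma(H_1)+\gamma(H_2)}r(U)\mid G=g\}
\propto E_Q\{e^{sV}m_0(s,U)^{2-g}m_1(s,U)^g\}.
\]
The last expectation equals one at $s=0$. Let $E^s$ denote expectation under the law of $U$ proportional to $e^{sV}m_0(s,U)^2\,dQ$. Then
\[
\Lambda(b)-\Lambda(\beta)=\log E^s\{e^{2\ell(s,U)}\}-2\log E^s\{e^{\ell(s,U)}\}\ge0,
\]
with equality if and only if $\ell(s,U)$ is almost surely constant. By boundedness, $\ell(s,U)=s\,\partial_s\ell(0,U)+O(s^2)$ uniformly in $U$, and the density of the reweighted law with respect to $Q$ is $1+O(s)$. The display therefore equals $s^2\var_Q\{\partial_s\ell(0,U)\}+O(|s|^3)$.
\end{proof}

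\subsection{Proof of Lemma \ref{l:score}}\label{a:score}

\begin{proof}
Suppose that $b\ne\beta$ is compatible, and take $\widetilde Q$ from (C). Tilting preserves supports, so $V+\Theta g$ is bounded under $\widetilde Q$ for two distinct values of $g$. Hence $\widetilde Q$ has compact support.

Let $R_g$ be the law of $(V,\Theta)$ proportional to $e^{-s(V+\Theta g)}\,d\widetilde Q$. Tilting the identity in (C) by $-s$ and taking variances removes both $\delta$ and $\widetilde\delta$:
\begin{equation}\label{eq:var}
\var_Q(V+\Theta g)=\var_{R_g}(V+\Theta g).
\end{equation}
This holds for almost every $g$, and hence on an uncountable set. Both sides are real analytic in $g$, so \eqref{eq:var} holds for all real $g$.

Divide by $g^2$ and let $g\to\infty$. The left side tends to $\var_Q(\Theta)>0$. For the right side, let $\theta^*$ maximize $-s\theta$ over the $\widetilde Q$-support of $\Theta$. Since $V$ is bounded, there is a constant $C$ such that, for every $\varepsilon>0$,
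\[
R_g(|\Theta-\theta^*|>\varepsilon)\le\frac{Ce^{-|s|g\varepsilon/2}}{\widetilde Q(|\Theta-\theta^*|<\varepsilon/2)}\longrightarrow0 .
\]
Thus $\var_{R_g}(\Theta+V/g)\to0$, which is a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{l:np}}\label{a:np}

\begin{proof}
Consider a second population, marked by tildes, that satisfies Assumption 5 and has the same case law. Let $F$ and $\widetilde F$ be the laws of $V$ under $Q$ and $\widetilde Q$. Put $\omega(a)=C\exp\{\beta(a)-\widetilde\beta(a)\}$, with $C$ chosen so that $\int\omega\,dF=1$. The argument for \eqref{eq:tilt} gives $P_g(da)\propto e^{\beta(a)}Q_g(da)$, and so
\begin{equation}\label{eq:w}
\widetilde Q_g=\rho(g)\,\omega\,Q_g,\qquad \rho(g)=1\Big/\!\int\omega\,dQ_g,
\end{equation}
for almost every $g$. When integrated against a smooth test function, both sides are smooth in $g$. Hence \eqref{eq:w} holds on the whole support of $G$ and may be differentiated at $g=0$, from one side if necessary. At $g=0$ it gives $\widetilde F=\omega F$. We must show that $\omega=1$ on the support of $A$.

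Let $v^*$ be the right endpoint of the support of $F$. We use the following fact.
\begin{quote}
(F) If $F$ satisfies $\sum_{j=0}^ka_jF^{(j)}=0$ in the sense of distributions, with $k\ge1$ and smooth coefficients $a_j$, then $a_k(v^*)=0$.
\end{quote}
Indeed, on an interval where $a_k$ has no zero, every distributional solution of such an equation is a classical solution \citep[Corollary 3.1.6]{hormander}. If $a_k(v^*)\ne0$, then $F$ is a classical solution near $v^*$ that vanishes to the right of $v^*$. By uniqueness it vanishes near $v^*$, contrary to the definition of $v^*$.

\emph{Step 1: the law of $\Theta$ and the function $\delta$.} Write $\tau_k=E(\Theta^k)$ and $\partial=d/da$. For a test function $\phi$, the $k$th derivative of $\phi\{\delta(g)+V+\Theta g\}$ at $g=0$ is $\Theta^k\phi^{(k)}(V)$ plus terms $q_j(\Theta)\phi^{(j)}(V)$, with $j<k$ and $q_j$ polynomials. Since $\Theta\ind V$ under $Q$,
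\[
\frac{d^k}{dg^k}Q_g\Big|_{g=0}=p_k(\partial)F,
\]
where $p_k$ is a polynomial of degree at most $k$ whose coefficient of $\partial^k$ is $(-1)^k\tau_k$. In particular $p_0=1$, $p_1(\partial)=-\tau_1\partial$ and $p_2(\partial)=\tau_2\partial^2-\delta''(0)\partial$. With $\rho_j=\rho^{(j)}(0)$, so that $\rho_0=1$, differentiation of \eqref{eq:w} gives
\begin{equation}\label{eq:ode}
\widetilde p_k(\partial)(\omega F)=\omega\sum_{j=0}^k\binom kj\rho_{k-j}\,p_j(\partial)F .
\end{equation}
In the difference of the two sides, the coefficient of $F^{(k)}$ is $(-1)^k(\widetilde\tau_k-\tau_k)\omega$. By (F), $\widetilde\tau_k=\tau_k$ for every $k$. Since $\Theta$ is bounded, it has the same law in both populations.

The supports of $F$ and $\widetilde F$ agree, and by \eqref{eq:w} so do those of $Q_g$ and $\widetilde Q_g$. The right endpoint of the support of $Q_g$ is $\delta(g)+v^*+\operatorname{ess\,sup}(g\Theta)$, and likewise for $\widetilde Q_g$. Hence $\widetilde\delta=\delta$ on the support of $G$, and $\widetilde p_k=p_k$.

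\emph{Step 2: the law of $V$.} For $k=1$, equation \eqref{eq:ode} reduces to $(\tau_1\omega'+\rho_1\omega)F=0$. Thus $\omega'=\eta\omega$ on the support of $F$, where $\eta=-\rho_1/\tau_1$. For $k=2$ it reduces to
\[
2(\tau_2\omega'+\rho_1\tau_1\omega)F'+\{\tau_2\omega''-\delta''(0)\omega'-\rho_2\omega\}F=0 .
\]
At $v^*$ the coefficient of $F'$ equals $2\eta\,\omega(v^*)\var(\Theta)$. By (F), $\eta=0$. The support of $F$ is that of $V$, which is an interval. Therefore $\omega=1$ on this interval and $\widetilde F=F$.

\emph{Step 3: conclusion.} Steps 1 and 2 give $\widetilde Q_g=Q_g$. By \eqref{eq:w}, $\omega=1/\rho(g)$ on the support of $Q_g$. Fix $\theta$ in the support of $\Theta$. The support of $Q_g$ contains the interval $\delta(g)+\theta g+\operatorname{supp}F$, so the supports for nearby values of $g$ overlap. Hence $\rho$ is locally constant on the support of $G$, and it equals $\rho(0)=1$ throughout. Thus $\omega=1$ on the support of every $Q_g$, and by continuity on the support of $A$.
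\end{proof}

\subsection{Proof of Lemma \ref{l:bin}}\label{a:bin}

\begin{proof}
Put $q_g=E_Q(V+\Theta g)$ and $R=e^\beta$. Assumptions 1 and 2 give $o_g=Rq_g/(1-q_g)$, so $1-q_g=R/(R+o_g)$. Since $q_g$ is affine in $g$,
\[
\frac1{R+o_0}+\frac1{R+o_2}=\frac2{R+o_1}.
\]
Clearing denominators gives $R(o_0-2o_1+o_2)=o_0o_1+o_1o_2-2o_0o_2$. If $o_0\ne o_2$, then $q_0\ne q_2$, and strict convexity of $q/(1-q)$ shows that $o_0-2o_1+o_2>0$.
\end{proof}

\subsection{Proof of Lemma \ref{l:eff}}\label{a:eff}

\begin{proof}
(i) By \eqref{eq:tilt} and the construction following (C), the case law is parametrized by the variation independent quantities $\beta$, $\pi$ and the $Q$-law of $X=(V,\Theta)$. The score for $\beta$ is $S=A-E_G(A)$. The scores for $\pi$ are the mean-zero functions of $G$. For bounded $h$ with $E_Q\{h(X)\}=0$, the path $dQ_t=(1+th)\,dQ$ has score $E_Q\{h(X)\mid A_g=a\}$ at $(a,g)$, minus a function of $g$. The nuisance tangent space is the closed linear span of these last two sets of scores.

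Write a square-integrable mean-zero function as $\psi(a,g)=\pi_g^{-1}w_g(a;\beta)f_g(a)$, and note that $w_g(\cdot\,;\beta)P_g=Q_g$. Then $\psi$ is orthogonal to the scores for $\pi$ if and only if $E_Q\{f_g(A_g)\}=0$ for each $g$. In that case its inner product with the score generated by $h$ is $E_Q\{h(X)\sum_gf_g(A_g)\}$. Hence $\psi$ is orthogonal to the nuisance tangent space if and only if, in addition,
\begin{equation}\label{eq:ridge}
\sum_{g\in\mathcal G}f_g(z_g^\top x)=0\quad\text{for almost every }x\in\Omega .
\end{equation}
Here $z_g=(1,g^\top)^\top$, and $\Omega$ is the open set on which the density of $X$ is positive.

We solve \eqref{eq:ridge} by the classical elimination argument for sums of ridge functions \citep[Chapter 1]{kagan}. The weights $w_g$ are bounded above and away from zero on the support of $Q_g$, and the density of $X$ is locally bounded below on $\Omega$. Each $f_g$ is therefore locally integrable on the open interval $z_g^\top\Omega$. Fix $g$. For every $g'\ne g$, the vectors $z_g$ and $z_{g'}$ are linearly independent, so there is $u_{g'}$ with $z_{g'}^\top u_{g'}=0$ and $z_g^\top u_{g'}=1$. Differentiate \eqref{eq:ridge}, in the sense of distributions, once in each direction $u_{g'}$. This gives $f_g^{(N-1)}=0$ on $z_g^\top\Omega$. Since $f_g$ has mean zero under $Q_g$,
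\[
f_g(a)=\sum_{k=1}^{N-2}\lambda_k(g)\{a^k-\mu_{kg}(\beta)\}
\]
for some coefficients $\lambda_k(g)$.

Equation \eqref{eq:ridge} is now a polynomial identity on an open set. Its homogeneous part of degree $k\ge1$ is $\sum_g\lambda_k(g)(v+\theta^\top g)^k$, which vanishes identically if and only if $\lambda_k\in\mathcal C_k$. The constant term then vanishes too, because $\mu_{kg}(\beta)$ is a polynomial of degree at most $k$ in $g$. Thus the components of $\mathbf\Psi$ span the orthogonal complement. They are linearly independent because each $Q_g$ has a density. The efficient score is the projection of $S$ on their span. Since $E(\mathbf\Psi S)=J$, it equals $J^\top\Sigma^{-1}\mathbf\Psi$, and its variance is $I$.

(ii) We have $M(\beta)=0$. Also $\mu_{kg}'(\beta)=-\operatorname{cov}_Q(A_g^k,A_g)$, so $M'(\beta)=-J$. The delta method and a Taylor expansion give
\[
\widehat M(\bar\beta)=\Pn\mathbf\Psi-J(\bar\beta-\beta)+o_p(n^{-1/2}).
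\]
As $A$ is bounded, $\widehat J$ and $\widehat\Sigma$ are consistent. The updated estimator is therefore asymptotically linear, with the efficient influence function $I^{-1}J^\top\Sigma^{-1}\mathbf\Psi$.

(iii) For $\mathcal G=\{0,1,2\}$ only $k=1$ occurs, and $\mathcal C_1$ is spanned by $(1,-2,1)$. Thus $\mathbf\Psi=\Psi(\beta)$ and $J=2\var_Q(\Theta)>0$. The efficient influence function is $\Psi(\beta)/J$, which is the influence function in Lemma \ref{l:clt}.
\end{proof}

\section{Large-sample theory and variance estimation}

All exponential moments of $A$ are finite under the case law. For fixed $k$ and $g$, and for $b$ in a compact interval, the functions $1(G=g)A^ke^{-bA}$ are therefore Lipschitz in $b$ with a square-integrable Lipschitz constant. Such a class is Donsker \citep[Example 19.7]{vdv}. Each derivative of $\widehat L_g$ is a smooth function of finitely many sample means of this type. It follows that each derivative is consistent and asymptotically linear, uniformly on compact intervals.

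\subsection{Additive gene action}\label{b:one}

\begin{proof}[Proof of Lemma \ref{l:clt}]
The function $\widehat\Lambda$ converges uniformly on $B$ to the continuous function $\Lambda$, whose unique minimizer is $\beta$. Hence $\widehat\beta$ is consistent, and $\widehat\Lambda'(\widehat\beta)=0$ with probability tending to one. Now $\widehat\Lambda'(b)=-\sum_gc_g\widehat\mu_g(b)$, and $\sum_gc_g\mu_g(\beta)=\sum_gc_gE_Q(V+\Theta g)=0$. Linearizing each ratio $\widehat\mu_g(\beta)$ gives
\begin{equation}\label{eq:lin}
\widehat\Lambda'(\beta)=-\Pn\Psi(\beta)+o_p(n^{-1/2}).
\end{equation}
A mean value expansion of $\widehat\Lambda'$, uniform convergence of $\widehat\Lambda''$, and the identity $\Lambda''(\beta)=2\var_Q(\Theta)$ complete the proof.
\end{proof}

The asymptotic variance is consistently estimated by $\Pn\{\widehat\Psi(\widehat\beta)^2\}/\widehat\Lambda''(\widehat\beta)^2$. Expansion \eqref{eq:lin} does not use $\var(\Theta)>0$. As in \citet{stock}, one may therefore invert the moment condition. If $E\{\Psi(\beta)^2\}>0$, the set
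\[
\big\{b:\ n\widehat\Lambda'(b)^2\le\chi^2_{1,1-\alpha}\,\Pn\{\widehat\Psi(b)^2\}\big\}
\]
covers $\beta$ with probability tending to $1-\alpha$, whether or not $\beta$ is identified. At $b=0$ the corresponding test asks whether mean exposure among cases is linear in the allele count.

\subsection{Unrestricted dominance}\label{b:two}

Let Assumptions 1, 2 and 3b hold, and suppose that $\beta$ is identified. The criterion in \eqref{eq:est2} converges uniformly on $B$ to
\[
W(b)=\int_T\{D_2(t)-D_1(2t-b)\}^2\,dt .
\]
The functions $D_1$ and $D_2$ are real analytic, so $W(b)=0$ if and only if \eqref{eq:D} holds. By Lemma \ref{l:dom} this happens exactly at $b=\beta$. Hence $\widetilde\beta$ is consistent.

Identification implies that $\kappa$ is not constant, so by analyticity
\[
H=\int_TD_1'(2t-\beta)^2\,dt=\tfrac12W''(\beta)>0 .
\]
Expanding the first-order condition gives
\[
\widetilde\beta-\beta=-H^{-1}\int_T\{\widehat D_2(t)-\widehat D_1(2t-\beta)\}\,D_1'(2t-\beta)\,dt+o_p(n^{-1/2}).
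\]
The expression in braces has population value zero and is asymptotically linear, uniformly on $T$. The central limit theorem then shows that $\sqrt n(\widetilde\beta-\beta)$ is asymptotically normal with mean zero.

\end{document}
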